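# Knapsack Problems with Setups and Arbitrary Class Constraints: the LP Bound in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michel, Perrot and Vanderbeck gave a greedy LP bound for the multiple-class knapsack problem with setups under two restrictions. Item weights must be multiples of a class weight, and a ratio condition must neutralize class lower bounds and negative setup costs. We remove both restrictions and solve the LP relaxation deterministically in $O(N)$ arithmetic operations, where $N$ is the number of items and classes. Weights and multiplicities may be unrelated real numbers of any magnitude. When each class has any fixed number of constraints, again with arbitrary real coefficients, a Las Vegas algorithm takes $O(N)$ expected operations. Both results assume that a single knapsack constraint links the classes, and both allow multiple choice constraints and nested setups within a class. For programs with one linking row, they remove the polylogarithmic factors from the known bound for block-structured linear programming.

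**Keywords:** Knapsack problem, setup, class bounds, block-structured linear program, linear time.

Consider a knapsack of capacity $W$ and $n$ classes of items. Setting up class $i$ costs $f_i$ and uses $s_i$ units of capacity. Item $(i,j)$, for $j=1,\dots,n_i$, has a profit $p_{ij}$, a weight $w_{ij}$, a multiplicity $m_{ij}$ and a finite upper bound $u_{ij}\ge0$. The total multiplicity taken from a class that is set up must lie between $a_i$ and $b_i$. We allow $m_{ij}$ and $a_i\le b_i$ to be vectors of $\mathbb R^k$, for a fixed $k\ge1$. The LP relaxation is

$$
[\mathrm{LP}_k]\qquad
\begin{aligned}
\max\quad&\sum_{i,j}p_{ij}x_{ij}-\sum_i f_iy_i\\
\text{s.t.}\quad&\sum_{i,j}w_{ij}x_{ij}+\sum_i s_iy_i\le W,\\
&a_iy_i\le\sum_j m_{ij}x_{ij}\le b_iy_i&&\forall i,\\
&0\le x_{ij}\le u_{ij}y_i,\quad 0\le y_i\le1&&\forall i,j.
\end{aligned}
$$

The case $k=1$ contains the relaxations of the multiple-class binary and integer knapsack problems with setups (MBKS and MIKS) of Michel, Perrot and Vanderbeck [15]. Their Propositions 3 and 4 give a greedy bound, obtained by sorting, under the following two assumptions.

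**Assumption 1** (not made here) $w_{ij}=m_{ij}w_i$ for some class weight $w_i$.

**Assumption 2** (not made here) For all $(i,j)$,
$$\frac{p_{ij}a_i/m_{ij}-f_i}{w_ia_i+s_i}\le\frac{p_{ij}b_i/m_{ij}-f_i}{w_ib_i+s_i}.$$

They regard the first assumption as essential to a greedy solution. Without the second, they arrive at a continuous knapsack problem with both class bounds and multiple choice constraints, numbered (31)–(35) in [15], for which they report no greedy procedure. That reformulation does not enforce $x_{ij}\le y_i$, so it can be weaker than $\mathrm{LP}_1$. Our results cover both programs.

Linear time is known for several related models. These include the continuous knapsack problem [1], its multiple choice version [7, 19], and extensions with a fixed *total* number of further rows [14, 19]. Vanderbeck [18] obtained linear time for class bounds without setups, under Assumption 1. Furini, Monaci and Traversi [11] gave efficient LP algorithms for setups with free weights, in a model without class bounds. None of these results covers $\mathrm{LP}_k$, whose number of general rows grows with $n$. The closest general result is due to Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [6]. They solve $n$-fold linear programs with $N$ variables, a fixed number of linking rows and a fixed number of rows per block in $N\log^{O(1)}N$ operations. To our knowledge, no linear bound was known for arbitrary coefficients, even with one linking row and one row per block.

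This paper solves $\mathrm{LP}_1$ deterministically in $O(N)$ time, where $N=n+\sum_i n_i$ (Theorem 1). For every fixed $k$, it solves $\mathrm{LP}_k$ in $O(N)$ expected time (Theorem 2). Both bounds are optimal, since the data must be read. Throughout, time counts arithmetic operations and comparisons on real numbers, and constants may depend on $k$.

The difficulty appears once the knapsack constraint is dualized. Each trial multiplier then costs linear time, and we can afford only a constant number of such trials before the problem must shrink. But a few items of large multiplicity can drive all other items of their class in and out of the solution many times. We therefore let each class answer a trial with a cheap bound on its slope. If the bounds do not settle the trial, they are improved in an order which guarantees that the extra work is paid for by progress in the classes concerned.

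Several tools are borrowed. We use Megiddo's prune-and-search [13] in the form of cuttings [4], tree contraction [16], and selection from heaps [9, 12]. Weighted medians in parametric search go back to Cole [5]. Making the tests cheaper as the search advances is an idea of Frederickson (see [10], and [8] for bounded tree-width). The random ordering of subproblems in Section 4 is Chan's technique [3]. The new ingredients are the slope estimates, their coordination across classes, and their decomposition into smaller estimates.

## 1 The knapsack problem with nested setups

It is convenient to treat a more general model. Class $i$ is a rooted binary tree with $N_i$ leaves, whose inner nodes are labelled $+$ or $\max$. Leaf $e$ carries a triple $(p_e,w_e,m_e)\in\mathbb R\times\mathbb R\times\mathbb R^k$. Each node has a variable $z\ge0$, subject to the following *tree constraints*:

- the root has value 1;
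- both children of a $+$ node have the value of their parent;
- the values of the children of a $\max$ node add up to that of their parent.

Let $X_i$ be the set of such vectors that also satisfy $\sum_e m_ez_e=0$, the sum being over the leaves of class $i$. The model is

$$[\mathrm{TP}_k]\qquad \max\Big\{\sum_e p_ez_e:\ \sum_e w_ez_e\le W,\ z\in X_1\times\dots\times X_n\Big\}.$$

To represent $\mathrm{LP}_k$, write $\mathbf 1_r$ for the $r$-th unit vector and give class $i$ the tree

$$\max\Big\{0,\ (-f_i,s_i,0)+\sum_{r=1}^k\max\{(0,0,-a_{ir}\mathbf 1_r),(0,0,-b_{ir}\mathbf 1_r)\}+\sum_j\max\{0,\ u_{ij}(p_{ij},w_{ij},m_{ij})\}\Big\}.$$

Then $y_i$ is the value of the second child of the root, and $x_{ij}$ is $u_{ij}$ times the value of the item's leaf. The size grows by a constant factor only, so from now on $N=\sum_iN_i$.

A multiple choice constraint is a maximum over several leaves. Hence (31)–(35) of [15] is an instance of $\mathrm{TP}_1$. Likewise, every linear program with finite variable bounds, one linking inequality and at most $k$ rows per block is an instance of $\mathrm{TP}_k$.

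An *expression* on $\mathbb R^D$ is a tree as above with affine functions at its leaves. Its size $|F|$ is its number of leaves. A *selection* is obtained by descending from the root, keeping both children of a $+$ node and one child of a $\max$ node. The sum of the leaves of a selection is a *piece*. An expression is the maximum of its pieces, so it is convex and piecewise affine.

Let $F_i(\lambda,\mu)$ be the expression obtained from class $i$ by placing $p_e-\lambda w_e-\mu\cdot m_e$ at leaf $e$. Evaluating a tree maximizes a linear function over the tree constraints. LP duality therefore gives

$$g_i(\lambda):=\max_{z\in X_i}\sum_e(p_e-\lambda w_e)z_e=\inf_{\mu\in\mathbb R^k}F_i(\lambda,\mu).\tag{1}$$

Every expression in $(\lambda,\mu)$ arises from a class in this way. Its infimum over $\mu$ is thus either $-\infty$ for all $\lambda$, or is attained for all $\lambda$ and is convex and piecewise affine in $\lambda$.

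### 1.1 Solving a single class

A *cherry* is a node whose two children are leaves.

**Observation 1** *An expression $F$ with $|F|\ge2$ can be rewritten in $O(|F|)$ time, keeping its size and its pieces, so that it has at least $|F|/6$ cherries.*

Indeed, suppose there are $q$ cherries. Then $q-1$ inner nodes have no leaf child. The other $|F|-2q$ inner nodes have exactly one leaf child, and they form at most $2q-1$ paths. These paths contain at least $|F|/3-2q$ disjoint triples of consecutive nodes. A triple applies three operations of the form $x\mapsto x+\ell$ or $x\mapsto\max\{x,\ell\}$ to the subexpression below it. The identity $\max\{x,\ell\}+\ell'=\max\{x+\ell',\ell+\ell'\}$ lets us perform the additions first. Two adjacent operations then have the same type, and associativity turns their leaves into a new cherry. In total there are at least $\max\{q,|F|/3-q\}\ge|F|/6$ cherries.

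Fix the dimension $D$. A *cell* is a full-dimensional polyhedron with at most $D+1$ facets, possibly $\mathbb R^D$ itself. We use the cutting theorem [4] in the following form. Given $q$ hyperplanes, counted with multiplicity, one can subdivide $\mathbb R^D$ deterministically, in $O(q+1)$ time, into $O(1)$ cells whose interiors each meet at most $q/2$ of the hyperplanes. Put $\theta=11/12$.

**Proposition 1** *Given a cell $C$ and an expression $F$, one can subdivide $C$ in $O(|F|)$ time into at most $\kappa=\kappa(D)$ cells $C'$, and compute for each an expression $F_{C'}$ such that*
$$|F_{C'}|\le\max\{1,\theta|F|\},\qquad F_{C'}\le F\ \text{ on }\mathbb R^D,\qquad F_{C'}=F\ \text{ on }C'.$$
*A selection of $F_{C'}$ can be converted in $O(|F|)$ time into a selection of $F$ with the same piece.*

**Proof:** If $|F|=1$, change nothing. Otherwise apply Observation 1. A $+$ cherry can be replaced by one leaf, and so can a $\max$ cherry whose leaves differ by a constant. Each other cherry defines the hyperplane on which its two leaves agree. Take a cutting of these hyperplanes, intersect it with $C$, and triangulate the full-dimensional intersections. In each resulting cell, at least half of these cherries have a leaf that dominates the other, and we keep only that leaf. Altogether at least $|F|/12$ leaves disappear. Selections are converted by undoing these local changes. ∎

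The next result is a variant of the algorithms of Megiddo and Zemel [13, 19]. Write $F^+=\max\{F,0\}$.

**Proposition 2** *Given expressions $F,H$ on $\mathbb R^D$, a lexicographic minimizer of $\Phi=(F^+,H^+)$ can be found in $O(|F|+|H|)$ time.*

**Proof:** We use induction on $D$. The case $D=0$ is trivial, and the case $|F|=|H|=1$ has constant size. Otherwise apply Proposition 1 to the larger expression, with $C=\mathbb R^D$. Solve the problem on each hyperplane spanned by a facet of a cell, or on an arbitrary hyperplane if there is no facet. Let $v_0$ be the best point found, and let $h$ be its hyperplane. The set
$$I=\{v:\Phi(v)<_{\rm lex}\Phi(v_0)\}$$
is convex and avoids all these hyperplanes.

The directional derivatives of $F^+$ and $H^+$ at $v_0$ are expressions in the direction $\delta$. To obtain them, delete the children that do not attain their parent's maximum at $v_0$, and drop the constant terms. The set $I$ is nonempty exactly when some $\delta$ makes this pair of derivatives lexicographically negative. Such a $\delta$ is not parallel to $h$, so its component normal to $h$ can be scaled to $1$ or $-1$. After adding 1 to both derivatives, two calls in dimension $D-1$ find such a $\delta$ if one exists.

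If none exists, return $v_0$. Otherwise $I$ lies in the interior of the cell $C'$ that contains $v_0+\varepsilon\delta$ for small $\varepsilon>0$. Replace the larger expression by its reduced version for $C'$, and call the new objective $\tilde\Phi$. It agrees with $\Phi$ on $C'$. The convex set $\{\tilde\Phi<_{\rm lex}\Phi(v_0)\}$ contains $I$ and avoids the boundary of $C'$, so it equals $I$. Hence $\Phi$ and $\tilde\Phi$ have the same minimizers. We have reduced the total size by a factor $23/24$ in linear time, and we repeat. ∎

In particular, we can minimize $H$ subject to $F\le0$ in linear time whenever a lower bound on the optimum is known. We can also compute $\inf F$. To do so, let $\Gamma$ be the sum of the absolute values of the constant terms of the leaves. A finite minimum is a convex combination of constant terms of pieces, so it is at least $-\Gamma$. Minimizing $(F+\Gamma+1)^+$ therefore gives a minimizer of $F$, unless the value is 0, in which case $\inf F=-\infty$.

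**Observation 2** *Among finitely many expressions on $\mathbb R^k$, there are at most $k+1$ whose maximum has the same infimum as the maximum of them all.*

If that infimum $v$ is finite, the convex sets on which the individual expressions are below $v$ have empty intersection, and Helly's theorem applies. The case $v=-\infty$ is trivial.

**Proposition 3** *In $O(N_i)$ time, one can detect that $X_i$ is empty or find a point of $X_i$ that lexicographically maximizes two given linear functions of the leaf variables. In particular, $g_i(c)$ and the one-sided derivatives $g_i'(c\pm)$ can be computed in this time.*

**Proof:** For one objective, form the dual expression in $\mu$ as in (1) and compute its infimum. This detects emptiness.

To find a primal solution, fix $d$ with $(k+1)\theta^d\le1/2$ and apply Proposition 1 recursively to depth $d$, starting from $\mathbb R^k$. The expression is the maximum of the $O(1)$ reduced ones. By Observation 2, some $k+1$ of these preserve the minimum, and we find them by enumeration. Their maximum has at most half the original size, unless that size is already bounded by a constant. Repeat until the size is constant, and convert the remaining selections back to selections of the class. By LP duality, a convex combination of these $O(1)$ selections belongs to $X_i$ and is optimal. A linear program of constant size finds it.

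Now let $\mu^*$ be a dual minimizer. By complementary slackness, the optimal face consists of the points of $X_i$ that vanish at every child not attaining its parent's maximum at $\mu^*$. Delete these children and optimize the second objective. The derivatives $g_i'(c\pm)$ are the extreme values of $-\sum_ew_ez_e$ on the optimal face of (1) at $\lambda=c$. ∎

### 1.2 Characterization of optimal solutions

Assume that every $X_i$ is nonempty, since otherwise the problem is infeasible. The Lagrangian function is
$$G(\lambda)=\lambda W+\sum_i g_i(\lambda).$$

**Observation 3** *In $O(N)$ time, one can either solve $\mathrm{TP}_k$ or find $\beta_0$ such that the minimizers of $G$ form a nonempty interval $[\lambda^-,\lambda^+]\subset(0,\beta_0)$. In the second case, any minimizer yields an optimal solution in $O(N)$ further time.*

Indeed, use Proposition 3 to find a solution of least weight $W_0$ and, subject to that, of greatest profit $P_0$. If $W_0>W$, the problem is infeasible. If $W_0=W$, this solution is optimal. If $G'(0+)\ge0$, the lightest solution of greatest profit fits in the knapsack and is optimal. In the remaining case $G'(0+)<0$ and $G(\lambda)\ge P_0+\lambda(W-W_0)$, so we can take $\beta_0=1+(G(0)-P_0)/(W-W_0)$.

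At a minimizer, compute the lightest and the heaviest Lagrangian optimal solutions. Their weights are respectively at most and at least $W$. A convex combination of them with weight $W$ is optimal.

Without Assumption 1, filling the knapsack by decreasing marginal profit can take quadratically many steps. The following example adapts the zigzag construction for sections of zonotopes [2, 17]. It is not needed for the algorithms.

**Observation 4** *For every $q\ge1$, there is an instance of $\mathrm{LP}_1$ with one class, $3q$ items and positive item data whose value, as a function of $W$, has at least $2q^2$ different slopes.*

Take $f=s=a=0$, $b=q^2+q$ and all $u_j=1$. Define the items through their ratios
$$(p_j-\lambda w_j)/m_j=R-(q+2)\lambda+\psi_j(\lambda),$$
where $R$ makes all ratios positive on $[0,2q]$. There are $q$ small items, with $m_j=1$ and $\psi_j=1,\dots,q$. There are $2q$ large items $t=1,\dots,2q$, with $m_t=q$. We set $\psi_t=(q+1)(\lambda-t+1)$ for odd $t$ and $\psi_t=(q+1)(t-\lambda)$ for even $t$.

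For $\lambda\in(t-1,t)$, exactly $q$ of the large items other than $t$ rank above all small items, and the rest rank below them. The last $q$ units of multiplicity go to the small items ranked above $t$, and then to $t$. Each time item $t$ passes a small item, the total weight changes by $q+1$. Thus $g$ has at least $2q^2$ positive breakpoints, and each is a slope of the value function.

## 2 The search for the knapsack multiplier

We maintain an open interval $(\alpha,\beta)\supset[\lambda^-,\lambda^+]$, initially $(0,\beta_0)$. We describe the objects used to prove that a trial point lies to the left of $\lambda^-$. Their mirror images under $\lambda\mapsto-\lambda$ are used to prove that it lies to the right of $\lambda^+$. When only one class is concerned, we drop its index.

### 2.1 Slope estimates

An *estimate* of $g$ at $c\in[\alpha,\beta)$ is a pair $(\sigma,\rho)$, with $\sigma\in\mathbb R\cup\{+\infty\}$ and $\rho\in[c,\beta]$, such that

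$$g'(c+)\le\sigma,\qquad\text{and}\qquad \sigma\le g'(\rho+)\ \text{ if }\rho<\beta.\tag{2}$$

We call $\rho$ its *reach*. The *exact* estimate is $(g'(c+),c)$. If all classes have estimates of reach below $\lambda^-$, these already prove that $G'(c+)<0$.

A *sandwich* $(L,U,C)$ consists of two expressions in $(\lambda,\mu)$ and a polyhedron $C$ given by $O(1)$ inequalities, such that the functions
$$\underline g(\lambda)=\inf_\mu L(\lambda,\mu),\qquad \overline g(\lambda)=\inf\{U(\lambda,\mu):(\lambda,\mu)\in C\}$$
satisfy $\underline g\le g\le\overline g$ on $[\alpha,\beta]$. If $\underline g\equiv-\infty$, or if $\overline g=+\infty$ throughout $(c,\beta]$, set $(\sigma,\rho)=(+\infty,\beta)$. Otherwise set

$$
\sigma=\inf_{c<\lambda\le\beta}\frac{\overline g(\lambda)-\underline g(c)}{\lambda-c},\qquad
A(\lambda)=\underline g(c)+\sigma(\lambda-c),\qquad
\rho=\max\{\lambda\in[c,\beta]:\underline g(\lambda)\le A(\lambda)\}.\tag{3}
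$$

We say that the sandwich *dips* on $[c,t]$ if $\underline g$ is finite and, at some point of $(c,t)$, the function $\overline g$ lies strictly below the chord of $\underline g$ over $[c,t]$.

**Proposition 4** *The pair $(\sigma,\rho)$ is an estimate at $c$ and can be computed in $O(|L|+|U|)$ time. For $t\in(c,\beta]$, we have $\rho<t$ if and only if the sandwich dips on $[c,t]$.*

**Proof:** If $\sigma=+\infty$, then (2) holds and there is no dip. Otherwise, every quotient in (3) is at least $(g(\lambda)-g(c))/(\lambda-c)$, so $\sigma\ge g'(c+)$.

Let $\sigma_t$ be the slope of the chord of $\underline g$ over $[c,t]$. By convexity, $\rho<t$ is equivalent to $\underline g(t)>A(t)$, that is, to $\sigma_t>\sigma$. By (3), this holds exactly when $\overline g(\lambda)$ is strictly below the line of that chord for some $\lambda\in(c,\beta]$. Such a $\lambda$ is smaller than $t$, because from $t$ onwards $\underline g$ is on or above that line. This proves the equivalence. For such a $\lambda$ we also have
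$$g'(t-)\ge\frac{g(t)-g(\lambda)}{t-\lambda}\ge\frac{\underline g(t)-\overline g(\lambda)}{t-\lambda}>\sigma_t>\sigma.$$
If $\rho<\beta$, letting $t$ decrease to $\rho$ gives $g'(\rho+)\ge\sigma$.

For the computation, Proposition 2 first gives $\underline g(c)$. Next substitute $\tau=1/(\lambda-c)$ and $\xi=\tau\mu$. Multiplication by $\tau>0$ turns affine functions of $(\lambda,\mu)$ into affine functions of $(\tau,\xi)$. Hence $\sigma$ is the minimum of an expression of size $O(|U|)$ subject to $O(1)$ inequalities, one of which is $\tau\ge1/(\beta-c)$. Proposition 2 finds this minimum or detects infeasibility, using the lower bound $\sigma\ge-\sum_e|w_e|$, which is computed once per class. Finally, $\rho$ is obtained by minimizing $((L-A)^+,(\beta-\lambda)^+)$ lexicographically. ∎

### 2.2 Coordinating the classes

Each class has a *right agent*, which produces estimates, and a separate mirror-image *left agent*. Sections 3 and 4 construct the agents. Here we specify how a right agent takes part in the rounds of the search.

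At the start of a round, the agent is either *retired* or holds a *marker*. A retired agent has found that $g$ is affine on $[\alpha,\beta]$, and has added its slope to a running total $\Sigma$ kept for its side. A marker is a number $t\in(\alpha,\beta)$ with a *mass* $\omega\ge1$.

Given the trial point $c$, an agent with a marker runs a deterministic *process*, which does not alter the agent's state:

- It produces a first estimate at $c$ in $O(\omega)$ time.
- It then has $O(N_i)$ constant-time *steps*, possibly none, which are executed on demand. During these steps it may replace its estimate by others of no larger reach.
- Once all its steps are done, it holds the exact estimate.

The *key* of a step is the reach held just before that step. The keys of a process thus form a nonincreasing list.

At the end of the round, an initial part of the steps may be *certified*. This tells the agent that $c$ is the new $\alpha$ and that all these steps have keys at least $\lambda^-$. The agent updates its state, and gives up its marker, when the marker has left $(\alpha,\beta)$ or when it has a certified step. The *cost* of an agent is the sum of the masses of all its markers, its number of certified steps, and the time of its initialization and updates.

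We use the following selection result [12, Theorem 4.1 and its proof], which builds on [9]. The $B$ largest entries of $K$ nonincreasing lists can be found deterministically in $O(K+B)$ time, reading each list sequentially from its head. We apply it to the lists of keys, executing steps as their keys are needed. Ties are broken by class and then by position, so an initial part of each process is selected.

**Table 1: One round of the search**

> **Step A:** Let $K$ be the total mass of the markers of all agents, and let $c$ be their weighted median. Compute the first estimates at $c$. Set $B=\lceil K\rceil$.
>
> **Step B:** Among the steps of the right agents, select the $B$ with the largest keys, or all of them if there are fewer. Let $\sigma_i$ be the slope held by agent $i$ after its selected steps. The *right test* succeeds if $W+\Sigma+\sum_i\sigma_i<0$. Perform the mirror-image *left test* as well.
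>
> **Step C:** If the right test succeeds, set $\alpha=c$. If the left test succeeds, set $\beta=c$. In either case, certify the steps that were selected on the successful side for the previous value of $B$, if there was one, and end the round.
>
> **Step D:** If all steps on both sides were selected, return $c$. Otherwise double $B$ and go to Step B.

**Proposition 5** *The search finds a minimizer of $G$ in time $O(N+\text{total cost of the agents})$.*

**Proof:** By (2), a successful right test implies $G'(c+)<0$, and hence $c<\lambda^-$. The left test is symmetric. So $(\alpha,\beta)$ keeps containing all minimizers. In particular $G$ is not affine on this interval, and some agent always holds a marker. If both tests fail with exact estimates, then $G'(c-)\le0\le G'(c+)$, and $c$ is a minimizer.

We next check that certification is valid. Suppose the right test succeeds for $B$ after failing for $B/2$. Then some step was not selected for $B/2$. Let $\rho^*\ge c$ be the largest key of such a step. Every estimate in the failed test had reach at most $\rho^*$, since its reach was either the key of an unselected step or $c$. If $\rho^*<\lambda^-$, the second part of (2) gives, for the slopes of the failed test,
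$$0\le W+\Sigma+\sum_i\sigma_i\le G'(\rho^*+)<0,$$
which is impossible. Hence all $B/2$ certified steps have keys at least $\rho^*\ge\lambda^-$.

A round takes $O(B)$ time, where $B$ is its last value. For a round ending in Step C, this is $O(K)$ plus a constant times the number of certified steps. In such a round, markers of total mass at least $K/2$ leave the interval, and each marker leaves only once. The final round takes $O(K+N)$ time. Summing over the rounds proves the bound. ∎

In what follows, to *resolve* a number $t$ means to hold it as a marker until $t\notin(\alpha,\beta)$. Nothing needs to be done if $t$ is already outside. Afterwards we know whether $t\le\alpha<\lambda^-$ or $t\ge\beta>\lambda^+$.

## 3 The case of one constraint per class

**Theorem 1** *For arbitrary real data, $\mathrm{TP}_1$ can be solved deterministically in $O(N)$ time. This applies to $\mathrm{LP}_1$, and hence to the LP relaxations of MBKS and MIKS without Assumptions 1 and 2. It also applies to the program (31)–(35) of [15].*

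**Proof:** By Observation 3 and Proposition 5, it suffices to construct a right agent of cost $O(N_i)$. The agent maintains an expression $F$, initially $F_i$, with $\min_\mu F(\lambda,\mu)=g(\lambda)$ on $[\alpha,\beta]$. If $|F|=1$, it retires. Otherwise it runs a *stage* of cost $O(|F|)$, which either retires the agent or reduces $|F|$ by the factor $\theta$. The costs of the stages then add up to $O(N_i)$.

A stage applies Proposition 1 to $F$ in the $(\lambda,\mu)$-plane. It then treats, one after another, the $O(1)$ lines that bound the cells. A vertical line $\lambda=t$ is treated by resolving $t$ with mass $|F|$. For this purpose the process produces the exact estimate at once, by Proposition 3 applied to $F$.

Consider a nonvertical line $\mu=h(\lambda)$, and put $\varphi(\lambda)=F(\lambda,h(\lambda))$. Call $\lambda\in(\alpha,\beta)$ a *contact* if $\varphi(\lambda)=g(\lambda)$. We show how to reach, at cost $O(|F|)$, a state in which there is no contact or the agent can retire.

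*The sketch.* The agent keeps an expression $S$, initially $F$, such that

$$S\le F,\qquad S=F\ \text{ near }(\lambda,h(\lambda))\ \text{ for each }\lambda\in(\alpha,\beta).\tag{4}$$

The leaves of $S$ are allowed to be *wedges*, that is, functions
$$\ell(\lambda)+\max\{\eta(\mu-h(\lambda)),\ \eta'(\mu-h(\lambda))\}$$
with $\ell$ affine and $\eta,\eta'$ real. An affine function is a wedge. So is a sum of two wedges, and so is a maximum of two wedges with the same $\ell$. In particular, the rewriting of Observation 1 applies to wedge leaves.

While $S$ has $q\ge2$ wedges, rewrite it to have at least $q/6$ cherries. A $+$ cherry collapses to one wedge, as does a $\max$ cherry whose two functions $\ell$ are identical. If the two functions $\ell$ of a $\max$ cherry agree nowhere in $(\alpha,\beta)$, the wedge with the smaller $\ell$ can be deleted without affecting (4). Each remaining cherry has one crossing point in $(\alpha,\beta)$. If there are any, resolve their median with mass $q$. Then at least half of all the cherries collapse, and $q$ falls to at most $\theta q$. The masses and update times of this loop total $O(|F|)$.

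By (4), taking $L=U=S$ and the line $h$ as $C$ gives a sandwich of size $O(q)$, with $\overline g=\varphi$ on $[\alpha,\beta]$. While resolving a median, the process first produces the estimate of this sandwich. It then computes the exact estimate in $O(|F|)$ steps.

At a contact $\lambda$, (4) makes $h(\lambda)$ a local minimizer of $S(\lambda,\cdot)$, and hence a global one. Therefore

$$\underline g(\lambda)=\varphi(\lambda)\quad\text{at every contact }\lambda.\tag{5}$$

*Leaving the loop.* The loop stops when $q=1$ or when a step is certified. If $q=1$, then $\varphi$ is affine on $[\alpha,\beta]$.

Suppose instead that a step is certified at the trial point $c$. Then the reach $\rho$ of the sandwich is at least $\lambda^-$. If $\underline g\equiv-\infty$, there is no contact, by (5). Otherwise the line $A$ of (3) satisfies $\underline g\le A\le\varphi$ on $[c,\rho]$. The set $J=\{\lambda\in[c,\beta]:\varphi(\lambda)\le A(\lambda)\}$ is an interval, and Proposition 2 gives its endpoints. Resolve these endpoints and $\rho$, each with mass $|F|$ and with exact estimates.

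Since $\rho\ge\lambda^-$, we now have $[\alpha,\beta]\subseteq[c,\rho]$. Moreover $(\alpha,\beta)$ is either disjoint from $J$ or contained in it. In the first case $\underline g\le A<\varphi$ on $(\alpha,\beta)$, so there is no contact, by (5). In the second case $\varphi=A$ is affine on $[\alpha,\beta]$.

Whenever $\varphi$ is affine, $g-\varphi$ is convex and nonpositive. It is therefore either identically zero on $[\alpha,\beta]$ or negative throughout $(\alpha,\beta)$. One evaluation at the midpoint decides which. Accordingly, the agent retires or there is no contact. Steps are certified in at most one round per line, so the line has been treated at cost $O(|F|)$.

*Ending the stage.* Suppose that all lines have been treated and the agent has not retired. For a nonvertical line $h$, consider the set of $\lambda\in(\alpha,\beta)$ for which $F(\lambda,\mu)<\varphi(\lambda)$ for some $\mu>h(\lambda)$, and the corresponding set for $\mu<h(\lambda)$. These two sets are open. They are disjoint by convexity, and they cover $(\alpha,\beta)$ because there is no contact. So one of them is the whole interval.

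Thus all points $(\lambda,\mu)$ with $\lambda\in(\alpha,\beta)$ and $\mu$ minimizing $F(\lambda,\cdot)$ lie strictly on one side of each line. They lie in the interior of a single cell $C'$, which one evaluation identifies. Each such $\mu$ is a local, hence global, minimizer of $F_{C'}(\lambda,\cdot)$. It follows that $\min_\mu F_{C'}=g$ on $(\alpha,\beta)$, and by continuity on $[\alpha,\beta]$. The stage ends by replacing $F$ with $F_{C'}$. ∎

## 4 Extension to several constraints per class

For $k\ge2$, resolving values of $\lambda$ no longer suffices to shrink a sketch along a hyperplane. We replace the sketch by a random walk through a fixed hierarchy of sandwiches.

**Theorem 2** *For every fixed $k$ and arbitrary real data, $\mathrm{TP}_k$, and hence $\mathrm{LP}_k$, can be solved by a randomized algorithm that is always correct and takes $O(N)$ expected time.*

**Proof:** We construct a right agent of expected cost $O(N_i)$. Let $\kappa=\kappa(k+1)$. Choose a constant $d$ so large that

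$$\gamma=(2k+2)\theta^d\quad\text{and}\quad r=\kappa^{d(2k+3)}\qquad\text{satisfy}\qquad\gamma(1+\ln r)\le\tfrac12.\tag{6}$$

This is possible because $\gamma$ decreases exponentially in $d$, while $\ln r$ grows linearly.

*The hierarchy.* Each node $\nu$ is a sandwich $(L,U,C)$ with a mass $\omega(\nu)$, such that
$$L\le F_i\ \text{ everywhere},\qquad U=F_i\ \text{ on the cell }C,\qquad |L|,|U|\le\omega(\nu).$$
The root is $(F_i,F_i,\mathbb R^{k+1})$ and has mass $N_i$. A node is *terminal* if $\theta^d\omega(\nu)<1$, in which case it has constant size.

For any other node, apply Proposition 1 recursively to depth $d$, once to $L$ on $\mathbb R^{k+1}$ and once to $U$ on $C$. A child $(L',U_{C'},C')$ is formed by choosing one of the cells $C'$ obtained for $U$, and taking as $L'$ the maximum of $2k+2$ of the reduced versions of $L$, repetitions allowed. There are at most $r$ children, and each is given the mass $\gamma\omega(\nu)$. They satisfy the conditions above and can be generated in $O(\omega(\nu))$ time. The hierarchy depends only on the input, and we generate only the part that is needed.

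For $0\le c<\lambda^-$, call a node *useful at $c$* if it dips on $[c,\lambda^-]$. This notion also depends only on the input. By Proposition 4, for $c\ge\alpha$ it means that the reach of the node at $c$ is below $\lambda^-$. It has three properties.

(i) *A node that is useful at $c$ is useful at every $c'\in[0,c]$.* Indeed, extending the interval can only raise the chord of the convex function $\underline g$.

(ii) *A node whose $\underline g$ is $-\infty$, or is affine on $[c,\lambda^-]$, is not useful at $c$.* This follows from $\overline g\ge\underline g$.

(iii) *If a nonterminal node is useful at $c$, then so is one of its children.* Take a point $(\lambda,\mu)\in C$, with $c<\lambda<\lambda^-$, at which $U$ is below the chord, and a cell $C'$ containing it. The expression $L$ is the maximum of its reduced versions. By Observation 2, some $k+1$ of them preserve $\underline g(c)$, and some $k+1$ preserve $\underline g(\lambda^-)$. The child formed from these and $C'$ has the same chord, and the chosen point is still below it.

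*The agent.* The agent visits the root. A visit of $\nu$ uses markers of mass $\omega(\nu)$ and proceeds as follows.

- If $\nu$ is terminal, resolve the $O(1)$ breakpoints of its function $\underline g$, if any, one after another.
- Otherwise, take its children in a uniformly random order. For each child, compute its reach $t$ at the current $\alpha$ and resolve $t$. If then $t\le\alpha$, visit the child. If not, skip it.

Suppose the visits in progress at the start of a round are those of $\nu_0,\dots,\nu_q$, where $\nu_0$ is the root. If $q=0$, the process gives the exact estimate at once. Otherwise its first estimate is that of $\nu_q$. It then computes the estimates of $\nu_{q-1},\dots,\nu_1$, and finally the exact estimate. It always holds an estimate of least reach among those completed, preferring the latest.

If some steps are certified, let $\nu_l$, with $l\ge1$, be the last node whose estimate was completed before the last certified step. The key of that step is at least $\lambda^-$, so none of $\nu_l,\dots,\nu_q$ is useful at the new $\alpha$. The agent aborts their visits and resumes that of $\nu_{l-1}$ with its next child. As the masses form a geometric sequence, the number of certified steps is $O(\omega(\nu_{l-1}))=O(\omega(\nu_l))$. We charge them to $\nu_l$, which is never visited again.

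Whenever a node is skipped or its visit ends, it is not useful at the current $\alpha$. For a skipped node this follows from Proposition 4 and (i). For an aborted visit it has just been shown, and for a terminal node it is (ii). For any other completed visit it follows by induction from (i) and (iii). By (i), such a node is never useful at a later $\alpha$.

At the root, $\underline g=\overline g=g$. Its reach at $\alpha$ is thus the right end of the affine piece of $g$ starting at $\alpha$, capped at $\beta$. When the visit of the root ends, this reach is at least $\lambda^-$. The agent resolves it with mass $N_i$ and exact estimates. Then $g$ is affine on $[\alpha,\beta]$, and the agent retires.

*The cost.* A visit of $\nu$ accounts for $O(1)$ markers, $O(\omega(\nu))$ update time and $O(\omega(\nu))$ certified steps. It remains to bound the total mass of the visited nodes.

The set of points at which a node is useful is an initial segment of $[0,\lambda^-)$, by (i). These sets are therefore totally ordered by inclusion. Imagine that the independent random orders at all nodes are drawn in advance. Call a child a *record* if its set strictly contains the set of every earlier sibling.

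A visited child was useful at the value of $\alpha$ at which it was tested, and no earlier sibling was useful at that value. So every visited child is a record, whatever trial points the search has used. The child in position $j$ is a record with probability at most $1/j$. Hence a node has at most $1+\ln r$ record children in expectation. By independence, the expected number of nodes at depth $q$ that are reached from the root through records only is at most $(1+\ln r)^q$. By (6), the expected total mass of the visited nodes is at most
$$\sum_{q\ge0}N_i\,\gamma^q(1+\ln r)^q\le2N_i.$$

The left agent is symmetric. Linearity of expectation, Proposition 5 and Observation 3 complete the proof. ∎

## 5 Conclusion

The LP bound for the multiple-class knapsack problem with setups can be computed in linear time without proportional weights and without any condition on setup costs or class lower bounds. This holds although a single class can produce quadratically many marginal rates. With randomization, the result extends to any fixed number of constraints per class, with arbitrary real coefficients.

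The constants in our algorithms are large, and we make no claim about their practical speed. Two questions are left open: whether Theorem 2 has a deterministic counterpart, and whether linear time is possible for arbitrary coefficients when several knapsack constraints link the classes. The proof of Proposition 5 relies on the total order of the reaches, which has no direct analogue for several multipliers.
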